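\documentclass[aps,prl,onecolumn,amsfonts,amssymb]{revtex4}
\usepackage{amsmath}
\usepackage{times}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Local Update Dynamics: How Long Can an Asymmetric Conflict Last?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In an asymmetric conflict, the payoffs in each population depend only on the other populations. We ask how long such a conflict can delay fixation under the local update process. We consider any number of populations, each with $N$ individuals, two strategies and no mutation, and payoffs that are arbitrary functions of the state of the other populations. For selection strength $w$, we prove that the supremum over all such games of the mean fixation time, averaged over the populations, is $[\frac14+o(1)]N\ln(Nw)$ generations as $Nw\to\infty$. Thus, coevolution can outlast neutral drift, but only by a logarithmic factor. The upper bound follows from an entropy balance. It is approached by games with many roles and nonlinear payoffs that act as a Maxwell demon, sacrificing one population to restore the diversity of many others. For a bounded number of roles, the mean fixation time is $O(N)$ in every game.
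\end{abstract}

\maketitle

Frequency dependent selection is a classical explanation for the persistence of diversity. If a strategy does well whenever it is rare in its own population, selection opposes random drift, and fixation times can grow exponentially with the population size \cite{antal,assaf}. Many conflicts, however, take place between populations: males meet females, hosts meet parasites, buyers meet sellers. A rare strategy can then be protected only indirectly, through the response of its opponents. In infinite populations, such feedback can sustain diversity \cite{rabani}, but the standard replicator dynamics preserves a volume and cannot make a mixed state asymptotically stable \cite{eshel,hofbauer}.

For finite populations, Traulsen, Claussen, and Hauert \cite{tch} introduced the local update process as a microscopic counterpart of the standard replicator dynamics. In the Battle of the Sexes, they found that it drifts towards the boundary, whereas the drift of the Moran process reverses in large populations; see also Ref.\ \cite{cremer}. Claussen \cite{claussen} showed that in this game the average drift under pairwise comparison equals that of neutral evolution. Host-parasite models have been compared with each other \cite{schenk} and with neutral drift \cite{macpherson}, and in the latter study coevolution failed to maintain genetic variation.

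These results for finite populations concern particular games between two species. They leave open whether some other game, perhaps with very many roles, protects diversity much better. Here we determine the best that any asymmetric conflict with two strategies per role can do under the local update.

Consider $K$ populations of $N$ individuals, and let $n_k$ be the number of $A$ individuals in population $k$. The payoffs $\pi^A_k$ and $\pi^B_k$ of the two strategies are arbitrary functions of the $n_l$ with $l\neq k$. This includes bimatrix games, $K$-player normal form games, and nonlinear interactions. Put $s_k=(\pi^A_k-\pi^B_k)/\Delta\pi_{\rm max}\in[-1,1]$, where $\Delta\pi_{\rm max}$ is the largest payoff difference. If each individual updates at rate one, the local update \cite{tch} changes $n_k$ by $\pm1$ at rates
\begin{equation}
T^\pm_k=\frac{1\pm ws_k}{2}\,\frac{n_k(N-n_k)}{N},\qquad 0<w\le1 .
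\label{rates}
\end{equation}
Time is thus measured in generations. The Fermi rule \cite{fermi} also has this form, with $w=1$ and a suitable $s_k$.

We call population $k$ \emph{mixed} until the time $t_k$ at which $n_k$ reaches $0$ or $N$. From any state it can get there by consecutive steps in one direction, because $s_k$ does not depend on $n_k$. Hence $\E t_k$ is finite. Let
\[
\tau=\frac1K\sum_{k=1}^K\E t_k ,
\]
and let $\tau^*(N,w)$ be the supremum of $\tau$ over all $K$, all games of the above kind, and all initial states. Under neutral drift, $\tau$ is at most about $2N\ln2$. Our main result is that
\begin{equation}
\tau^*(N,w)=\left[\tfrac14+o(1)\right]N\ln(Nw)\qquad\text{as }\Lambda=Nw\to\infty ,
\label{main}
\end{equation}
uniformly in $0<w\le1$. The games that we construct to approach this value have many roles and nonlinear payoffs. We also show that, for all $N$, $w$, and $K$, every game, and every initial state, the time until all diversity is lost satisfies
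\begin{equation}
\E\max_k t_k\le\min\left\{\tau^*\,(1+\ln K),\;C_0\,NK\ln(2K)\right\},
\label{last}
\end{equation}
where $C_0$ is an absolute constant. In particular, the logarithm in Eq.\ (\ref{main}) requires a growing number of roles.

Equation (\ref{main}) has a simple interpretation. Keeping a population mixed produces an entropy of at least $4/N$ per generation. Selection is incompressible and cannot remove it. The only outlet is fixation, and each fixation carries away at most about $\ln(Nw)$. Such bookkeeping goes back to Landauer \cite{landauer} and is familiar from feedback control and multipartite Maxwell demons \cite{touchette,horowitz}. We now prove the upper bound in Eq.\ (\ref{main}), then the lower bound, and finally Eq.\ (\ref{last}).

For $0<i<N$, let $\mu_i=N/[i(N-i)]$ and $d_i=\min(i,N-i)$, so that $1/d_i\le\mu_i\le2/d_i$. Put $\mu_0=\mu_N=1$ and $\mu(n)=\prod_k\mu_{n_k}$. A \emph{line} is a set of $N+1$ states obtained by varying one coordinate $n_k=i$. The asymmetry of the conflict enters only through the fact that $p=(1+ws_k)/2$ and $q=1-p$ are constant along each line.

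Two inequalities will be used repeatedly. If $v_0=v_N=0$, then
\begin{equation}
\sum_{i=0}^{N-1}(v_{i+1}-v_i)^2\ge\frac2N\sum_{i=1}^{N-1}\mu_iv_i^2 ,
\label{poincare}
\end{equation}
since $v_i=i(N-i)$ is a positive solution of $2v_i-v_{i-1}-v_{i+1}=(2/N)\mu_iv_i$ and hence the ground state. Further, the Shannon entropy of $n$ is at least the sum over $k$ of the conditional entropies of $n_k$ given the other coordinates. For any distribution $P$ this reads
\begin{equation}
F:=\sum_nP(n)\ln\frac{P(n)}{\mu(n)}\le\sum_{\rm lines}P({\rm line})\sum_{i=0}^NP(i\,|\,{\rm line})\ln\frac{P(i\,|\,{\rm line})}{\mu_i}.
\label{han}
\end{equation}

{\em The entropy balance} reduces the upper bound to a problem in one dimension. Fix $0<\eta\le\frac12$, let $\Lambda$ be large, and write $C$ for constants that depend only on $\eta$. We may assume $\tau\ge N$. Since $\tau$ is continuous in the initial distribution, we may also assume that this distribution has full support. Let $P$ be the distribution at time $t$. On a given line, denote its values by $P_i$ and put $g_i=P_i/\mu_i$. The probability fluxes out of an inner site $i$ are then $pg_i$ upwards and $qg_i$ downwards.

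The function $\psi(a,b)=a\ln(a/b)-a+b$ is jointly convex and homogeneous of degree one. It satisfies
\begin{equation}
\psi(a,b)\ge\frac{(a-b)^2}{2\max(a,b)},\qquad \psi(a,b)\ge a\ln r-b(r-1)\quad(r>0).
\label{psi}
\end{equation}
For $1\le i\le N-2$, let $\Psi_i=\psi(pg_i,pg_{i+1})+\psi(qg_{i+1},qg_i)$. By the master equation, each line contributes to $-\dot F$ the amount
\begin{eqnarray}
\sum_{i=1}^{N-1}g_i\left(p\ln\frac{g_i}{g_{i+1}}+q\ln\frac{g_i}{g_{i-1}}\right)
&=&\sum_{i=1}^{N-2}\Psi_i+pg_1+qg_{N-1}\nonumber\\
&&-\,qg_1\left(1+\ln\frac{g_0}{g_1}\right)-pg_{N-1}\left(1+\ln\frac{g_N}{g_{N-1}}\right).
\label{line}
\end{eqnarray}
We apply to this identity the operation
\[
\langle\,\cdot\,\rangle=\frac1K\sum_{\rm lines}\int_0^\infty(\,\cdot\,)\,\omega(t)\,dt,\qquad\omega(t)=\min(1,t/N).
\]
The weight $\omega$ serves to forget the initial state. Let $U_i=\langle pg_i\rangle$ and $D_i=\langle qg_i\rangle$ be the weighted mean numbers of upward and downward steps from $i$. Then
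\begin{equation}
\sum_{i=1}^{N-1}\mu_i(U_i+D_i)\ge\tau-\frac N2,\qquad
\langle\Psi_i\rangle\ge\psi(U_i,U_{i+1})+\psi(D_{i+1},D_i).
\label{reduce}
\end{equation}
The first inequality holds because the sum is the weighted mean time that a population spends mixed, and the second by convexity.

Summed over the lines in direction $k$, the flux $qg_1+pg_{N-1}$ is the probability density of $t_k$. In particular, $J=D_1+U_{N-1}\le1$. We bound the last two terms of Eq.\ (\ref{line}) using $a[1+\ln(b/a)]\le a\ln c+b/c$ with $c=\tau e^{t/\tau}$. Since $\int_0^\infty dt/c=1$, their total after averaging is at least $-J\ln\tau-2$.

The left side of Eq.\ (\ref{line}) gives $1/K$ times
\[
-\int_0^\infty\omega\dot F\,dt=\frac1N\int_0^NF\,dt-F(\infty),
\]
and $F(\infty)\ge-K\ln2$. To bound $F$ for $t\le N$, consider a line with its probability normalized to one. Then $g_0,g_1,g_N\le1$. Put $c_i=\max(d_i,d_{i+1})$ and $Y=\sum_ic_i\Psi_i$. We have $\max(g_i,g_{i+1})/c_i\le P_i+P_{i+1}$, so Eq.\ (\ref{psi}) and the Cauchy-Schwarz inequality give
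\[
\max_ig_i\le1+\sum_{i=1}^{N-2}|g_{i+1}-g_i|\le1+2\sqrt Y\le2+Y .
\]
Moreover, $\ln(2+Y)\le\ln(2a)+Y/a$ for $a\ge1$. We choose $a=N/(\eta t)$ and undo the normalization by homogeneity. Equation (\ref{han}) becomes
\[
F\le K\ln\frac{2N}{\eta t}+\eta\,\omega(t)\sum_{\rm lines}\sum_ic_i\Psi_i\qquad(0<t\le N).
\]
The first term has time average $K[1+\ln(2/\eta)]$ over $[0,N]$. Collecting terms, we arrive at
\begin{equation}
\sum_{i=1}^{N-2}\left(1-\frac{\eta c_i}{N}\right)\langle\Psi_i\rangle+U_1+D_{N-1}\le J\ln\tau+C .
\label{budget}
\end{equation}
Note that neither the game nor the number of populations appears in this inequality.

{\em The boundary layers,} in which drift dominates selection, consume part of this budget. Their width is $\ell=\lfloor1/w\rfloor\le N/\Lambda$. Suppose that $\ell\ge2$. Then $\kappa=(1+w)/(1-w)$ satisfies $\kappa^\ell\le9$. Let $U_i^0\ge U_i$ and $D_i^0\ge D_i$ be the mean numbers of steps without the weight $\omega$. Upward and downward crossings of an edge alternate, so $D^0_{i+1}\le U^0_i+1$. Also $D_1^0\le1$ and $U^0_i\le\kappa D^0_i$. By induction,
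\begin{equation}
U_i^0,\,D_i^0\le9i,\qquad|U_i-D_i|\le w(U_i+D_i)\le18wi\qquad(i\le\ell).
\label{layer}
\end{equation}
Conservation of probability in $\{1,\dots,i\}$ gives $D_{i+1}-U_i=D_1-e_i$, where
\[
0\le e_i=\frac1{KN}\sum_k\int_0^N\Pr(1\le n_k\le i)\,dt\le\frac1N\sum_{j=1}^i\mu_j(U^0_j+D^0_j)\le\frac{36i}N .
\]
For $i<\ell$, apply the second inequality of Eq.\ (\ref{psi}) to the two terms in Eq.\ (\ref{reduce}), with $r=i/(i+1)$ and $r=(i+1)/i$, respectively:
\[
\langle\Psi_i\rangle\ge z_i:=(D_1-e_i)\ln\left(1+\frac1i\right)+\frac{U_{i+1}}{i+1}-\frac{D_i}i .
\]
By Eq.\ (\ref{layer}), $\sum_{i<\ell}z_i\ge D_1\ln\ell-C$. Further, $U_{i+1}-D_i\le18+1+18$ and $c_i=i+1$, whence $c_iz_i\le C$. The terms $i<\ell$ in Eq.\ (\ref{budget}) therefore sum to at least $D_1\ln\ell-C$. By symmetry, the terms $i\ge N-\ell$ sum to at least $U_{N-1}\ln\ell-C$. Since $J\le1$ and $1\le\tau/\ell\le2w\tau$, we obtain
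\begin{equation}
(1-\eta)\sum_{i=\ell}^{N-\ell-1}\left[\psi(U_i,U_{i+1})+\psi(D_{i+1},D_i)\right]+U_1+D_{N-1}\le{\cal B}:=\ln(w\tau)+C .
\label{bulk}
\end{equation}
For $\ell=1$, this follows directly from Eq.\ (\ref{budget}).

{\em The interior} determines the factor $\frac14$. By Eqs.\ (\ref{psi}) and (\ref{bulk}), neighboring values of $\sqrt{U_i}$ in $[\ell,N-\ell]$ differ by at most $2\sqrt{\cal B}$. Let $\zeta^2=9\ell+4{\cal B}/\eta^2$. Put $v_i=\max(\sqrt{U_i}-\zeta,0)$ on this interval and $v_i=0$ outside. Then $v_\ell=v_{N-\ell}=0$, by Eq.\ (\ref{layer}) and its mirror image if $\ell\ge2$, and by Eq.\ (\ref{bulk}) and $J\le1$ if $\ell=1$.

If $v_i\ne v_{i+1}$, the larger of $\sqrt{U_i}$ and $\sqrt{U_{i+1}}$ exceeds $\zeta$, so the smaller is at least $1-\eta$ times the larger. Equation (\ref{psi}) then gives
\[
\psi(U_i,U_{i+1})\ge\tfrac12(2-\eta)^2\left(\sqrt{U_{i+1}}-\sqrt{U_i}\right)^2\ge2(1-\eta)(v_{i+1}-v_i)^2 .
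\]
We now use Eq.\ (\ref{poincare}) and $U_i\le v_i^2/(1-\eta)+\zeta^2/\eta$, and treat $D_i$ in the same way. Adding the layers by means of Eq.\ (\ref{layer}), we find
\[
\tau-\frac N2\le\frac{N{\cal B}}{4(1-\eta)^3}+\frac{2\zeta^2}\eta\sum_{i=\ell}^{N-\ell}\mu_i+72\ell .
\]
The sum is $O(\ln\Lambda)$. As $\ell\le N/\Lambda$ and $N\ge\Lambda$, the last two terms are $o(N{\cal B})$. Hence
\[
\frac\tau N\le\frac12+\left[\frac1{4(1-\eta)^3}+o(1)\right]\left[\ln\Lambda+\ln\frac\tau N+C\right],
\]
uniformly in the game and in $K$. Since $\eta$ is arbitrary, this proves the upper bound in Eq.\ (\ref{main}).

{\em A Maxwell demon} provides the lower bound. The game alternates long neutral phases with short active phases. In an active phase, a block of populations is moved through a prescribed list of trial displacements. When a trial happens to undo the effect of drift, one further population is driven to fixation, and this stops the motion. No population has to respond to its own state. For the moment, we allow the payoffs to depend on time and on random numbers drawn in advance. Both dependencies will be removed at the end.

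Fix $0<\eta<1/100$, write $L=\ln\Lambda$, and set
\begin{equation}
\epsilon=L^{-2},\quad m=\left\lfloor\frac{(1-12\eta)L}{4\epsilon}\right\rfloor,\quad M=\lceil\Lambda^{1-9\eta}\rceil,\quad\Gamma=\Lambda^{1-10\eta},\quad\theta=\frac{\Lambda^{2\eta}}w,\quad\delta=\Lambda^{-2\eta}.
\label{parameters}
\end{equation}
A neutral phase lasts $\epsilon N$ generations, a block has $m$ members, and each list has $M$ trials. There are $r_*=\lceil m/\eta\rceil$ rounds $r=0,\dots,r_*-1$, each consisting of an active and a neutral phase. Round $r$ has $b_r$ blocks, where
\[
b_0=m^2,\qquad b_{r+1}=\left\lfloor\left(1-\frac{1+\eta}m\right)b_r\right\rfloor,\qquad K=b_0(m+1).
\]
We call a quantity \emph{negligible} if it is $O(\Lambda^{-c})$ for some $c>0$ depending only on $\eta$. Since $K$ and $r_*$ are bounded by powers of $L$, negligible probabilities may be summed over all populations and rounds.

{\em Neutral drift} can be solved exactly for the distributions that we need, as its eigenfunctions are polynomials \cite{kimura}. On $0<i<N$, let $\lambda_N(i)=1/(N-1)$ and $\varphi_N(i)=6i(N-i)/[N(N^2-1)]$. The neutral master operator maps $\lambda_N$ to $-\lambda_N/N$ and $\varphi_N$ to $6(\alpha\lambda_N-\varphi_N)/N$, where $\alpha=(N^2+1)/(N^2+N)$. In time $\epsilon N$, the distribution $\varphi_N$ therefore becomes
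\begin{equation}
e^{-6\epsilon}\varphi_N+\tfrac65\alpha\left(e^{-\epsilon}-e^{-6\epsilon}\right)\lambda_N .
\label{neutral}
\end{equation}
Fixation has occurred with probability $O(\epsilon^2)$. Given that it has not, the distribution is $\rho_N=(1-\beta)\varphi_N+\beta\lambda_N$, with $\beta=[6+o(1)]\epsilon$.

The continuous versions of $\lambda_N$ and $\varphi_N$ have densities $1$ and $6x(1-x)$ in $x=i/N$. Their distribution functions differ by $O(1/N)$ from the discrete ones, so the two versions can be coupled with mean distance $O(1/N)$. In the logit coordinate $u=\ln[x/(1-x)]$, the densities are $\lambda(u)=x(1-x)$ and $\varphi=6\lambda^2$. They satisfy $\lambda-\lambda''=\varphi$. Equivalently, $\lambda$ is the convolution of $\varphi$ with $\frac12e^{-|\xi|}$, a known property of the logistic distribution \cite{george}. Thus,
\begin{equation}
\rho:=(1-\beta)\varphi+\beta\lambda=\varphi*\nu ,
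\label{convolution}
\end{equation}
where $\nu$ is the law of a displacement that vanishes with probability $1-\beta$ and otherwise has density $\frac12e^{-|\xi|}$. On the distribution $\varphi$, drift acts like a random translation of $u$. Translations of $u$ are just what selection can provide.

{\em The trial displacements} are judged by rejection sampling from a shared random list, a standard device in information theory \cite{harsha}. Let $u\in\mathbb R^m$ have independent components with density $\rho$. For $j=1,\dots,M$, draw independently a vector $\xi^j$ with law $\nu^{\otimes m}$ and a number $\gamma^j$ uniform in $[0,\Gamma]$. Call $\xi$ admissible if $\max_i|\xi_i|\le\eta L/4$. Trial $j$ is accepted if $\xi^j$ is admissible and
\begin{equation}
R(u,\xi^j)\ge\gamma^j,\qquad R(u,\xi)=\prod_{i=1}^m\frac{\varphi(u_i-\xi_i)}{\rho(u_i)} .
\label{test}
\end{equation}
We claim that, up to a negligible error in total variation, some trial is accepted and the first accepted one gives $u-\xi^j$ the law $\varphi^{\otimes m}$.

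By Eq.\ (\ref{convolution}), $R$ has mean one for every $u$. Weighting the law of $(u,\xi)$ by $R$ gives a law $\mathbb Q$ with the same marginal for $u$. Under $\mathbb Q$, the vectors $v=u-\xi$ and $\xi$ are independent, with laws $\varphi^{\otimes m}$ and $\nu^{\otimes m}$. Call $(u,\xi)$ bad if $\xi$ is inadmissible or $R>\Gamma$, and put $\chi=\mathbb Q({\rm bad}\,|\,u)$. Given $u$, the probability that a trial lies in $d\xi$ and is accepted is at most $\mathbb Q(d\xi\,|\,u)/\Gamma$, with equality outside the bad set. The law of the first accepted trial is therefore within $\chi$ of $\mathbb Q(\,\cdot\,|\,u)$. No trial is accepted with probability at most $e^{-(1-\chi)M/\Gamma}\le2\chi+e^{-\Lambda^\eta/2}$. It remains to show that $\mathbb Q({\rm bad})$ is negligible.

Inadmissibility has probability at most $m\Lambda^{-\eta/4}$. For the event $R>\Gamma$, we estimate the moment of order $0<\sigma<\frac12$ of one factor of $R$ under $\mathbb Q$. Given $\xi_i=0$, this moment is
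\[
\int\varphi\,[1+\beta(\lambda/\varphi-1)]^{-\sigma}du=1+o(\beta),
\]
by dominated convergence and $\int(\lambda-\varphi)\,du=0$. Given $\xi_i\ne0$, it is at most $(1-\beta)^{-\sigma}G(\sigma)$, where
\[
G(\sigma)=\iint\left[\frac{\lambda(v)}{\lambda(v+\xi)}\right]^{2\sigma}\varphi(v)\,\frac{e^{-|\xi|}}2\,dv\,d\xi .
\]
Since $|(\ln\lambda)'|\le1$, the function $G$ is finite and smooth for $|\sigma|<\frac12$. As $v+\xi$ has density $\lambda$ in this integral,
\[
G(0)=1,\qquad G'(0)=2\int_0^1[6x(1-x)-1]\ln[x(1-x)]\,dx=\frac23 .
\]
The moment is thus at most $1+\beta[G(\sigma)-1+o(1)]$. For a small fixed $\sigma=\sigma(\eta)$ and large $\Lambda$, this is at most $e^{4\epsilon\sigma(1+\eta)}$. Markov's inequality gives
\[
\mathbb Q(R>\Gamma)\le\Gamma^{-\sigma}e^{4\epsilon m\sigma(1+\eta)}\le\Lambda^{-\sigma\eta},
\]
which proves the claim.

The test is also insensitive to small errors. Each partial derivative of $\ln R$ with respect to $u$ is at most $4$ in absolute value. Because $\E R=1$, the probability that $|\ln R(u,\xi^j)-\ln\gamma^j|\le8m\delta$ for some $j$ is $O(m\delta M/\Gamma)$, which is negligible. Outside this event, no decision changes if each $u_i$ is perturbed by at most $2\delta$.

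{\em The payoffs} that carry out this procedure are as follows. The \emph{rank} of population $k$ is one plus the number of mixed populations with smaller index. Its \emph{count} is one plus the number of other mixed populations. Neither depends on $n_k$. The active phase of a round with $b=b_r$ blocks consists of $1+2Mb$ slots of length $\theta$:

(i) \emph{Trimming.} In the first slot, every population of rank above $b(m+1)$ has $s=-1$. The ranks $1,\dots,bm$ form $b$ blocks of $m$ consecutive ranks.

(ii) \emph{Scanning.} For $a=1,\dots,b$ in turn, block $a$ receives $M$ pairs of slots and a fresh list of trials. During these slots, the next two rules apply whenever the count equals $b(m+1)-a+1$.

(iii) \emph{Moving.} In the first slot of pair $j$, member $i$ of the block has $s=(\xi_i^{j-1}-\xi_i^j)/(w\theta)$. Here $\xi^0=0$, and inadmissible vectors are replaced by zero, so $|s|\le1$.

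(iv) \emph{Testing.} In the second slot, let $u(t)$ be the current logits of the block. The mixed population of highest rank, which belongs to no block, has $s=-1$ if $\xi^j$ is admissible and $R(u(t)+\xi^j,\xi^j)\ge\gamma^j$.

In all other cases, $s=0$. Each $s_k$ depends only on time, on the lists, and on the other populations.

Suppose that a round starts with a given set of at least $b(m+1)$ mixed populations, whose states are independent with law $\rho_N$. We couple them to independent logits $u_k$ with density $\rho$. Outside a negligible event, $|u_k|\le\eta L/4$ and the true logits are within $\delta$ of the $u_k$. Two estimates control the noise in the active phase.

First, while $\lambda=x(1-x)\ge\Lambda^{-\eta}$, the logit of a population jumps by $\pm(N\lambda)^{-1}+O((N\lambda)^{-2})$ at rates $N\lambda(1\pm ws)/2$. Its drift is $ws+O(\Lambda^\eta/N)$, and the variance of its martingale part grows at rate $O(\Lambda^\eta/N)$. The phase lasts $(1+2Mb)\theta\le N\Lambda^{-6\eta}$. Measure time from its start. By Doob's inequality, except with probability $O(\Lambda^{-\eta})$,
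\begin{equation}
\left|u(t)-u(0)-w\int_0^ts\,dt'\right|\le\delta
\label{tracking}
\end{equation}
holds throughout the phase, up to and including the first exit from the range $\lambda\ge\Lambda^{-\eta}$.

Second, a population that starts a slot in this range and has $s=-1$ is very unlikely to remain mixed until the end of the slot. It evolves as a linear birth-death process with individual rates $(1\mp w)/2$, slowed down by the factor $1-x$. By the gambler's ruin formula, $1-x$ ever falls below $\Lambda^{-\eta}/2$ with probability at most $\exp(-\Lambda^{1-\eta})$. In the linear process, the offspring of one individual survives until time $t$ with probability \cite{kendall}
\begin{equation}
\frac{2w}{(1+w)e^{wt}-(1-w)}\le\frac{2w}{e^{wt}-1}.
\label{survival}
\end{equation}
Hence the failure probability is at most $\exp(-\Lambda^{1-\eta})+2\Lambda/[\exp(\Lambda^\eta/2)-1]$. This is negligible even after summing over all slots.

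Outside negligible events, the active phase therefore runs as intended. Trimming leaves exactly $b(m+1)$ mixed populations. By Eq.\ (\ref{tracking}), populations that are not being driven to fixation keep $|u(t)|\le\eta L/2+2\delta$ and never leave the range. During test $j$ of a running scan, $u(t)+\xi^j$ is within $2\delta$ of $u$ in every component, so the decision agrees with Eq.\ (\ref{test}) throughout the slot. At the first accepted trial, the population of highest rank fixates. The count drops by one, which halts the block within $2\delta$ of $u-\xi^j$ and is just the count required for the next scan. At the end, $bm$ mixed populations remain. By the claim above, they can be coupled to independent samples of $\varphi_N$ so that, outside a negligible event, all frequencies differ by $O(\delta)$.

The neutral phase erases this remaining error. Two neutral populations that differ in $d$ individuals can be coupled by giving these individuals a third type. Their number performs a neutral process, which reaches $N/2$ with probability at most $2d/N$. Until then, it is a critical linear birth-death process slowed down by at most a factor of two. By the limit $w\to0$ of Eq.\ (\ref{survival}), the two populations still differ after time $\epsilon N$ with probability at most $2d/N+4d/(\epsilon N)=O(\delta/\epsilon)$. This is negligible. By Eq.\ (\ref{neutral}), up to a negligible error in total variation, the round ends as follows: each of the $bm$ populations has fixated independently with probability $O(\epsilon^2)$, and the others are independent with law $\rho_N$.

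The next round can start provided that at most $b_rm-b_{r+1}(m+1)$ populations were lost, and this allowance is at least $\eta b_r$. The number lost is binomial with mean $O(b_rm\epsilon^2)=O(b_r/L)$. By Chebyshev's inequality, it exceeds $\eta b_r$ with probability $O(1/b_r)$. Now $b_r\ge b_0[1-(1+\eta)/m]^r-r$, which is of order $m^2$ for $r\le r_*$. Thus, starting from $K$ independent samples of $\rho_N$, all rounds succeed with probability $1-o(1)$. In that case, a fraction of at least $b_{r+1}/b_0$ of the populations stays mixed throughout round $r$. Counting only the time up to the end of the last round, we get
\begin{equation}
\tau\ge[1-o(1)]\,\epsilon N\sum_{r=1}^{r_*}\frac{b_r}{b_0}\ge[1-o(1)]\,\frac{(1-12\eta)(1-e^{-1/\eta})}{1+\eta}\,\frac{N\ln\Lambda}4 .
\label{lower}
\end{equation}

{\em A clock} made of further populations turns this into a game of the form (\ref{rates}). Equation (\ref{lower}) is an average over the lists and the initial state, so it holds for some fixed choice of them. The payoffs are then piecewise constant in time, with finitely many switches. Keep $N$ and $w$ fixed, and add $Z$ populations with $s=0$, started at $\lfloor N/2\rfloor$. Their average of $x(1-x)$, divided by its initial value, has mean $e^{-t/N}$. Write this ratio as $e^{-\hat t/N}$. By the law of large numbers, $\hat t\to t$ in probability as $Z\to\infty$.

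We replace $t$ by $\hat t$ in all payoffs, with $s=0$ after the last round. The rates are bounded, and they change only when $t$ and $\hat t$ lie in different intervals of constancy. By bounded convergence, the old and the new process can be coupled to agree until the end of the last round with probability tending to one. Finally, we let $Z^2$ copies of the system read the same clock, so that the clock forms a vanishing fraction of all populations. Hence Eq.\ (\ref{lower}) holds for $\tau^*$. Letting $\eta\to0$ completes the proof of Eq.\ (\ref{main}).

{\em The last fixation} is controlled by the same quantity. Let $V(n)=\sum_k\E_nt_k$, and let $K'(n)$ be the number of mixed populations. Fixated populations can be dropped from the game, so $V\le\tau^*K'$. The generator ${\cal L}$ of the process satisfies ${\cal L}V=-K'$. Let $\Phi$ be the concave function with $\Phi(0)=0$ and $\Phi'(V)=\min(1,\tau^*/V)$. Then ${\cal L}\Phi(V)\le-\Phi'(V)K'\le-1$ whenever $K'\ge1$. Dynkin's formula gives $\E\max_kt_k\le\Phi(K\tau^*)=\tau^*(1+\ln K)$, the first bound in Eq.\ (\ref{last}).

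{\em Conflicts with few roles} cannot gain the logarithm. We adapt Nash's method \cite{nash}, which for diffusions yields bounds on exit times that are uniform over incompressible flows \cite{berestycki}. Kill the process at the first fixation. Let $P$ be its distribution on the states with all populations mixed, and $S(t)=\sum_nP(n)$ the survival probability. Put $f=P/\mu$ on these states, $f=0$ elsewhere, and $\|f\|^2=\sum_n\mu f^2$. Along each line,
\[
2\sum_{i=1}^{N-1}f_i\,(pf_{i-1}+qf_{i+1}-f_i)=-\sum_{i=0}^{N-1}(f_{i+1}-f_i)^2 .
\]
The game drops out, and the master equation and Eq.\ (\ref{poincare}) give
\begin{equation}
-\frac d{dt}\|f\|^2={\cal E}:=\sum_{\rm lines}\Big(\prod_{l\ne k}\mu_{n_l}\Big)\sum_{i=0}^{N-1}(f_{i+1}-f_i)^2\ge\frac{2K}N\|f\|^2 .
\label{energy}
\end{equation}
In particular, $S$ decays asymptotically at least at the neutral rate $K/N$ in every game. This extends the comparison with neutral evolution in Ref.\ \cite{claussen} beyond the Battle of the Sexes.

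Next, apply Eq.\ (\ref{han}) to the distribution $\mu f^2/\|f\|^2$. By Jensen's inequality and $S\le1$, the left side is at least $\ln\|f\|^2$. On each line, $\max_if_i^2\le(N/4)\sum_i(f_{i+1}-f_i)^2$. By Jensen's inequality again, the right side is at most $K\ln[N{\cal E}/(4K\|f\|^2)]$. Hence ${\cal E}\ge(4K/N)\|f\|^{2+2/K}$, which integrates to $\|f\|^2\le(N/4t)^K$. Together with Eq.\ (\ref{energy}), this gives $\|f\|^2\le e^{-2K(t/N-1/4)}$ for $t\ge N/4$.

To pass from $\|f\|$ to $S$, let $W=\sum_kN/d_{n_k}\ge\prod_k(N/d_{n_k})^{1/K}$. Hardy's inequality \cite{hardy} states that $\sum_{i\ge1}f_i^2/i^2\le4\sum_{i\ge0}(f_{i+1}-f_i)^2$ if $f_0=0$. Applied from both ends of each line, it gives $\sum_n\mu f^2W\le16N{\cal E}$. Also,
\[
\sum_n\frac\mu W\le\Big[\sum_{i=1}^{N-1}\mu_i\,(d_i/N)^{1/K}\Big]^K\le(4K)^K .
\]
By the Cauchy-Schwarz inequality, $S^2\le16N(4K)^K{\cal E}$. We integrate over $[t,t+N]$ and use that $S$ decreases:
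\[
S(t+N)\le4\,(4K)^{K/2}e^{-K(t/N-1/4)}\qquad(t\ge N/4).
\]
The first fixation therefore takes a mean time of at most $N[\frac54+\frac12\ln(4K)+\frac4K]$. Afterwards, the remaining populations play an asymmetric game with $K-1$ roles. Summing over the $K$ fixations proves the second bound in Eq.\ (\ref{last}).

{\em In conclusion,} we have determined, to leading order as $Nw\to\infty$, how long asymmetric conflicts with two strategies per role can delay fixation under the local update. With two populations, or any bounded number, no game outlasts the neutral time scale $N$ by more than a constant factor. With many populations, the mean fixation time per population can reach $[\frac14+o(1)]N\ln(Nw)$, and no network of interactions does better. In the games that reach this value, diversity in some populations is paid for by fixation in others.

These games are designed for the purpose, and their payoffs are nonlinear. Normal form games obey the upper bound, but we do not know whether they can attain it. In either case, exponentially long coexistence in a conflict of this kind is impossible under the local update unless the number of roles is doubly exponential in $N$. Explanations of such persistence must rely on something else, such as frequency dependence within a population or a different microscopic process.

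\end{document}
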